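# Deployability of Future Internet Architectures via Averaging over Coalitions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new Internet architecture may be profitable and still go undeployed, because many ISPs must adopt it together. Ye, Xie, Lui and Calvert made this precise in a game where ISPs share revenue by the Shapley value. They found the game's potential function, derived a deployment condition from it, and showed that the condition survives two changes to the model. We ask: *how little is needed to prove these results?* We obtain them from one elementary lemma, which writes the potential as a weighted sum of coalition averages. It gives: (1) the closed-form shares and potential, for fixed paths and no revenue loss on the old architecture; (2) a one-line proof that rerouting preserves the condition, when there is no such loss and no incremental deployment; (3) a proof that their linear model of revenue loss preserves the condition, for fixed paths and no incremental deployment. In (3), the original bound on each ISP's traffic share turns out to be unnecessary.

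## I. Introduction

Some network technologies pay off as soon as one operator installs them. Others, such as native IPv6, earn nothing on a path until every ISP along it has upgraded. Ye, Xie, Lui and Calvert [1] measure this handicap with a deployment game, whose predicted outcome is a maximizer of a potential function.

As an example, take one flow through four ISPs. An upgrade costs each ISP 2 units and brings in 20 units in total, provided all four take part. The benefit is well above the total cost of 8. However, the potential counts the benefit only after dividing it by the number of ISPs that must cooperate. Full deployment has potential $20/4-8=-3$ and no deployment has potential $0$, so the upgrade is predicted to fail.

The main result of [1] is the general form of this calculation. Its Theorems 1 and 2 give the shares and the potential in closed form. Its Theorems 3 and 4 show that the resulting deployment condition survives rerouting and revenue loss on the old architecture. The original proofs first compute individual Shapley values in each setting and then assemble the potential. We work with the potential directly.

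This paper contributes the following.

- **Closed forms.** With fixed paths and no revenue loss, the potential is read off from an averaging formula, and the shares are its differences (Theorems 1 and 2). The Shapley axioms are not needed.
- **Rerouting.** With no revenue loss and no incremental deployment, rerouting cannot lower the potential of any coalition (Theorem 3). One pointwise inequality replaces an inclusion–exclusion expansion, two lemmas and an induction over paths.
- **Revenue loss.** With fixed paths, no incremental deployment and the loss model of [1], full deployment gains at least as much potential as any other outcome (Theorem 4). A comparison of two fractions replaces two computational lemmas and a harmonic-mean estimate. It also removes the traffic bound assumed in [1].

The original proofs of Theorems 1 and 2 are already short, so most of the saving is in Theorems 3 and 4. The averaging formula is due to Hart and Mas-Colell [2]. We prove what we use of it, and no proof below relies on a cited result. Our theorem numbers match those of [1]. The later theorems of [1] concern different games (device-level deployment and a central coordinator) and are not treated here.

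Section II sets out the model. Section III computes the potential, and Section IV applies it to deployability. Section V discusses earlier work and Section VI concludes. The Appendix contains all proofs.

## II. System Model

We restate the model of [1], writing $S\setminus i$ for $S\setminus\{i\}$ and $S\cup i$ for $S\cup\{i\}$.

### A. Model for the Architectures

**• Flows and paths.** There is a finite set $\mathcal I$ of ISPs and a finite nonempty set $\mathcal F$ of flows. Flow $f$ carries a fraction $w_f>0$ of the traffic. It has an ordered list $\mathcal P_f$ of paths, headed by its default path $p_f$. We identify a path with its set of ISPs.

Each path $p$ has a set $C(p)\subseteq p$ of *critical* ISPs. Put $C_f=C(p_f)$. The players are the ISPs in $N=\bigcup_f C_f$, a set denoted $\tilde{\mathcal C}$ in [1].

**• Deployment.** Suppose the ISPs in $S\subseteq N$ deploy. Flow $f$ takes the first path $p\in\mathcal P_f$ with $C(p)\subseteq S$, and is then called *new*. If no such path exists, it stays on $p_f$. In that case it is *old*, unless an incremental mechanism such as tunneling makes it new.

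When $S=\emptyset$, every flow is old and no revenue changes. In particular, critical sets are nonempty.

**• Revenue.** The revenue of flow $f$ changes by $\Delta_f(S)$, which is nonnegative for a new flow and nonpositive for an old one. The revenue that a non-deployer $i\notin S$ draws from $f$ changes by $\delta_{i,f}(S)\le0$. On a new flow, a non-deployer loses its former revenue if it is bypassed, and otherwise $\delta_{i,f}(S)=0$.

We keep the following part of Assumption 1 of [1] throughout.

**Assumption 1.** *Suppose $f$ is new under $S$. If $S$ and $T$ give $f$ the same path, with the same number of deploying critical ISPs, then $\Delta_f(S)=\Delta_f(T)$.*

Hence $\Delta_f(S)$ takes a single value $R_f\ge0$ on all $S\supseteq C_f$. Each theorem uses some of the following conditions from [1].

- **(FP)** *Fixed paths:* $\mathcal P_f=\{p_f\}$ for every $f$.
- **(NL)** *No loss on old flows:* if $f$ is old under $S$, then $\Delta_f(S)$ and all $\delta_{i,f}(S)$ vanish.
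- **(NI)** *No incremental deployment:* a flow is new only if all critical ISPs on its path deploy.

### B. The Deployment Game

Let $o_i(S)=\sum_f\delta_{i,f}(S\setminus i)\le 0$. This is what ISP $i$ gets by staying out while the other members of $S$ deploy. The deployers' net gain is
$$v(S)=\sum_f\Delta_f(S)-\sum_{i\in\mathcal I\setminus S}o_i(S).$$
Their surplus over staying out is
$$\tilde v(S)=v(S)-\sum_{i\in S}o_i(S)=\sum_{f}\Delta_f(S)-\sum_{i\in\mathcal I}o_i(S).\tag{1}$$

For $g:2^N\to\mathbb R$ with $g(\emptyset)=0$, the Shapley value of $i\in S$ is
$$\varphi_i(S,g)=\sum_{T\subseteq S\setminus i}\frac{|T|!\,(|S|-|T|-1)!}{|S|!}\,\bigl[g(T\cup i)-g(T)\bigr].\tag{2}$$
A deployer receives $\phi_i(S)=\varphi_i(S,\tilde v)+o_i(S)$ and pays a launching cost $c_i$. A non-deployer receives $o_i(S)$. In [1] this sharing rule is motivated by a bargaining process, and Theorems 1–4 are statements about the game that it defines.

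Since $o_i(S)=o_i(S\setminus i)$, the utilities satisfy
$$u_i(S)-u_i(S\setminus i)=\varphi_i(S,\tilde v)-c_i\qquad(i\in S).\tag{3}$$
We write $c(S)=\sum_{i\in S}c_i$.

## III. Analyzing ISPs' Decisions via Averages

### A. The Potential of the Deployment Game

A *potential* is a function $\Phi$ such that $\Phi(S)-\Phi(S\setminus i)$ equals (3) whenever $i\in S$. These differences determine $\Phi$ up to a constant, and we normalize $\Phi(\emptyset)=0$.

For $g$ with $g(\emptyset)=0$, define
$$B_g(S)=\sum_{m=1}^{|S|}\frac1m\cdot\bigl(\text{average of }g(T)\text{ over }T\subseteq S\text{ with }|T|=m\bigr).\tag{4}$$
Plainly $B_g$ is linear in $g$, and $g\ge g'$ implies $B_g\ge B_{g'}$.

**Lemma 1.**

*(a) For $i\in S$, we have $B_g(S)-B_g(S\setminus i)=\varphi_i(S,g)$.*

*(b) If $g(T)=d(|T\cap A|)$ for a set $A\subseteq N$ and a function $d$ with $d(0)=0$, then*
$$B_g(S)=\sum_{m=1}^{|S\cap A|}\frac{d(m)}m .$$

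By part (a) and (3), the game always has a potential, namely
$$\Phi(S)=B_{\tilde v}(S)-c(S).\tag{5}$$

For nonempty $A\subseteq N$, let $\chi_A(S)$ be $1$ if $A\subseteq S$ and $0$ otherwise. Part (b) gives
$$B_{\chi_A}=\chi_A/|A|.\tag{6}$$
This is the division seen in the opening example: a gain that needs all of $A$ is discounted by the factor $|A|$.

### B. A Case Study: Fixed Paths and No Loss

Assume (FP) and (NL), and let $n_f(S)=|S\cap C_f|$. Two sets with the same count $n_f$ have the same $\Delta_f$. Indeed, Assumption 1 applies if $f$ is new under either set, and otherwise both values are zero. So we may write $\Delta_f(S)=d_f(n_f(S))$, with $d_f(0)=0$.

**Theorem 1.** *Under (FP) and (NL), each $i\in S$ receives*
$$\phi_i(S)=\sum_{f:\,i\in C_f}\frac{\Delta_f(S)}{n_f(S)}.$$

**Theorem 2.** *Under (FP) and (NL), the potential is*
$$\Phi(S)=\sum_{f}\sum_{m=1}^{n_f(S)}\frac{d_f(m)}m-c(S).$$

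Thus the deploying critical ISPs of a flow split its gain equally. The potential adds up what each deployer earned at the moment it joined. Both theorems allow incremental deployment.

## IV. Deployability: Theoretical Analysis

### A. The Deployment Condition

Following [1], call a maximizer of $\Phi$ a *robust equilibrium*. The architecture is *deployable* if $N$ is a robust equilibrium, and *profitable* if $v(N)\ge c(N)$. The *deployment condition* is
$$\Phi(N)\ge\Phi(\emptyset).\tag{7}$$
By definition, (7) is necessary for deployability, and it ensures that some robust equilibrium is nonempty.

**Corollary 1.** *Under (FP) and (NL), condition (7) is equivalent to*
$$\sum_f\sum_{m=1}^{|C_f|}\frac{d_f(m)}m\ge c(N).$$
*Suppose also that $v$ is supermodular, meaning that $v(T\cup i)-v(T)$ is nondecreasing in $T\subseteq N\setminus i$. Then (7) implies profitability, but not conversely.*

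### B. Impact of the Number of Critical ISPs

Call the game satisfying (FP), (NL) and (NI) the *baseline*, and mark it with the subscript $0$. By (1), (5) and (6),
$$\tilde v_0=\sum_fR_f\,\chi_{C_f},\qquad \Phi_0(N)=\sum_f\frac{R_f}{|C_f|}-c(N).$$
Each flow's gain is therefore divided by the number of ISPs that must coordinate on it.

We now compare the baseline with two richer games. As in [1], the players, the costs and the gains $R_f$ are held fixed.

### C. Impact of Rerouting

**Theorem 3.** *Assume (NL) and (NI), with arbitrary path lists $\mathcal P_f$. Then $\Phi(S)\ge\Phi_0(S)$ for every $S\subseteq N$. In particular, if (7) holds with fixed paths, it holds with rerouting.*

The reason is that rerouting cannot lower any coalition's surplus, and the weights in (4) are positive.

**Remark.** Individual Shapley values are not monotone in this way. To illustrate, let $N=\{1,2\}$ and take two flows.

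- The first has default path $(s,3,1,t)$ with critical set $\{1\}$, and an alternative path $(s,2,t)$ with critical set $\{2\}$. It gains $1$ on either path. ISP 3 formerly earned $1$ from it, and ISP 1 earned $0$.
- The second has the single path $(1,2)$, with both ISPs critical, and gains $4$.

On $\{1\},\{2\},\{1,2\}$, rerouting changes the surplus from $(1,0,5)$ to $(1,2,5)$. So $B_{\tilde v}(N)$ rises from $3$ to $4$, while the Shapley value of ISP 1 falls from $3$ to $2$.

The bypass term $-\sum_i o_i$ has values $(0,1,0)$, and its Shapley value for ISP 1 is $-1/2$. Lemma 6 of [1], a step in the original proof of Theorem 3, asserts that such values are nonnegative. That step can therefore fail, but our proof does not use it.

### D. Impact of Revenue Loss on Old Flows

Assume (FP) and (NI). In the loss model of [1], a parameter $\sigma\ge0$ sets the scale of the loss. Let $W(S)$ be the total weight of the new flows. For a flow $f$ that is old under $S$, and for $i\notin S$,
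$$\Delta_f(S)=-\sigma|p_f|\,w_fW(S),\qquad \delta_{i,f}(S)=-\sigma\,\mathbf 1_{\{i\in p_f\}}\,w_fW(S).\tag{8}$$
Write $\tilde v_\sigma$ and $\Phi_\sigma$ for the resulting surplus and potential. The case $\sigma=0$ is the baseline.

**Theorem 4.** *Assume (FP), (NI) and (8). For every $\sigma\ge0$ and every $S\subseteq N$,*
$$\Phi_\sigma(N)-\Phi_\sigma(S)\ \ge\ \Phi_0(N)-\Phi_0(S).$$
*In particular, if (7) holds at $\sigma=0$, it holds for all $\sigma>0$. The same is true of deployability.*

Theorem 4 of [1] is the assertion about (7). It is proved there under the additional hypothesis that every player $i$ satisfies
$$\sum_{f:\,i\in p_f}w_f\le\sum_f\frac{w_f|C_f|}{|C_f|+\bar N_c+1},\qquad\text{where }\ \bar N_c=\frac{\sum_fw_f|C_f|^2}{\sum_fw_f|C_f|}.$$

For example, take two flows of weight $1/2$ on the paths $(1,2)$ and $(2,3)$, with all ISPs critical. The bound is $2/5$, and every ISP exceeds it. Our Theorem 4 still applies, and formula (9) in the Appendix gives $\Phi_\sigma(N)=\Phi_0(N)+\sigma/12$.

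## V. Related Works

The incentive obstacle to changing the Internet was discussed by Ratnasamy, Shenker and McCanne [3], and Avramopoulos [4] modeled it as a stag hunt. The model used here, Corollary 1 and the original forms of Theorems 1–4 are due to Ye et al. [1]. We know of no proof of their Theorems 3 and 4 other than their own.

The tools come from cooperative game theory. Formula (4) is the potential of Hart and Mas-Colell [2], and Lemma 1(a) is their result. Monderer and Shapley [5] connected the Shapley value with potentials of participation games. Ui [6] developed this connection, and [1] uses his treatment of the unanimity games $\chi_A$. The expression in Theorem 2 has the form of Rosenthal's potential [7].

Closest in technique is the work of Klimm and Schmand [8]. They use the positive coefficients of (4) to bound the price of stability in cost-sharing games, and our proof of Corollary 1 follows their argument for supermodular costs. Writing the loss (8) as a difference of unanimity games is already done in [1]. What we add is the direct derivation of all four theorems from (4), and the termwise comparison that removes the traffic bound.

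## VI. Conclusion

The potential of the deployment game is a positively weighted sum of coalition surpluses, minus the launching costs. In the settings of Theorems 1–4, this formula does all the work. Counting gives the closed forms, positivity handles rerouting, and a comparison of two fractions handles revenue loss. The last argument applies however concentrated the traffic is.

## Appendix

### A. The Averaging Formula and the Closed Forms

**Proof of Lemma 1.** (a) Let $s=|S|$. In (4), a subset of size $t\ge1$ has weight
$$\omega(t,s)=\frac1{t\binom st}=\frac{(t-1)!\,(s-t)!}{s!}.$$
Fix $T\subseteq S\setminus i$ of size $t$. In $B_g(S)-B_g(S\setminus i)$, the coefficient of $g(T\cup i)$ is $\omega(t+1,s)$. For $t\ge1$, the coefficient of $g(T)$ is
$$\omega(t,s)-\omega(t,s-1)=\frac{(t-1)!\,(s-t-1)!}{s!}\,\bigl((s-t)-s\bigr)=-\omega(t+1,s).$$
For $t=0$ we have $g(T)=0$. The difference therefore agrees with (2).

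(b) An ISP outside $A$ has all marginal contributions zero, so by (a) its removal from $S$ leaves $B_g(S)$ unchanged. We may thus assume $S\subseteq A$. Then the $m$-th average in (4) is $d(m)$. ∎

**Proof of Theorems 1 and 2.** No ISP is bypassed and old flows lose nothing. So all $o_i$ vanish, and
$$\tilde v(S)=v(S)=\sum_fd_f(|S\cap C_f|).$$
Lemma 1(b), linearity and (5) give Theorem 2.

By Lemma 1(a), $\phi_i(S)=B_{\tilde v}(S)-B_{\tilde v}(S\setminus i)$. In the double sum of Theorem 2, removing $i$ deletes the last term $\Delta_f(S)/n_f(S)$ for each flow with $i\in C_f$, and changes nothing else. This is Theorem 1. ∎

**Proof of Corollary 1.** The equivalence is Theorem 2 at $S=N$.

Now let $v$ be supermodular. Number the players and put $S_k=\{1,\dots,k\}$. The weights in (2) are positive and sum to $1$, so $\varphi_k(S_k,v)\le v(S_k)-v(S_{k-1})$. Summing over $k$ and using Lemma 1(a) gives $B_v(N)\le v(N)$. Since $\tilde v=v$, condition (7) implies $c(N)\le v(N)$. The example of Section I refutes the converse. ∎

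### B. Impact of Rerouting

**Proof of Theorem 3.** By (NL), every $\Delta_f(S)$ is nonnegative. It equals $R_f$ when $C_f\subseteq S$, because the default path has top priority. Since $o_i\le0$, (1) gives
$$\tilde v\ \ge\ \sum_f\Delta_f\ \ge\ \sum_fR_f\,\chi_{C_f}\ =\ \tilde v_0 .$$
Hence $B_{\tilde v}\ge B_{\tilde v_0}$, and $\Phi\ge\Phi_0$ by (5). Both potentials vanish at $\emptyset$, so (7) is preserved. ∎

### C. Impact of Revenue Loss

**Proof of Theorem 4.** For an ordered pair of flows $(f,h)$, put $H=C_h$ and $U=C_h\cup C_f$. Then $e_{fh}=\chi_H-\chi_U$ is the indicator that $h$ is new and $f$ is old. Substituting (8) into (1) gives
$$\tilde v_\sigma-\tilde v_0=\sigma\sum_{f,h}w_fw_h\,g_{fh},\qquad g_{fh}(S)=\sum_{i\in p_f}\bigl[e_{fh}(S\setminus i)-e_{fh}(S)\bigr].$$

The difference $\chi_A(S)-\chi_A(S\setminus i)$ equals $\chi_A(S)$ if $i\in A$, and equals $0$ otherwise. Therefore
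$$g_{fh}=|p_f\cap U|\,\chi_U-|p_f\cap H|\,\chi_H .$$
By (5), (6) and linearity,
$$\Phi_\sigma-\Phi_0=\sigma\sum_{f,h}w_fw_h\left(\frac{|p_f\cap U|}{|U|}\,\chi_U-\frac{|p_f\cap H|}{|H|}\,\chi_H\right).\tag{9}$$

Write one bracket as $\alpha\chi_U-\beta\chi_H$. The set $U$ is obtained from $H$ by adding only members of $C_f\subseteq p_f$. This cannot reduce the fraction of members that lie on $p_f$, so $\alpha\ge\beta\ge0$.

As $H\subseteq U$, the bracket can take only the values $0$, $-\beta$ and $\alpha-\beta$. The last of these is the largest, and it is the value at $N$. Thus $\Phi_\sigma-\Phi_0$ is maximized at $N$, which is the claimed inequality.

Taking $S=\emptyset$ shows that (7) is preserved. Taking all $S$ shows that deployability is preserved. ∎
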